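# Softmax + Lossless Composition = Feature Hierarchy, for Full-Dimensional n-Gram Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Word vectors often satisfy analogies such as "king" − "man" + "woman" = "queen". Existing theory shows that an embedding inherits such relations when the language is assumed to contain paraphrases or semantic attributes. We give a condition that mentions neither, and under which the relations are forced to exist.

A softmax model must summarize a context by one vector. Let $\varepsilon_m$ be the least expected KL-divergence that this costs on contexts of $m$ words, over all composition operators. We consider text drawn from a mixture of n-gram models with positive transition probabilities, whose mean next-word vectors vary across documents in a full-dimensional way. We prove that given word vectors and biases achieve $\varepsilon_m=o(m^{-2})$ on some such text *if and only if* the vectors form a hierarchy of additive binary features and the biases, pooled over identical vectors, are affine in these features. In that case, $n$ distinct vectors spanning $\mathbb R^d$ are generated from $d+1$ of them by exact analogies, and the loss can be zero. Otherwise, the loss is at least of order $m^{-2}$, and this order is attained.

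The main step is a geometric classification: we determine all exponential families on a finite set whose mean curvature in the Fisher metric vanishes.

## 1 Introduction

An old proposal in linguistics describes a word by a list of discrete features, some of which apply only in the presence of others (Katz and Fodor, 1963). Neural word embeddings are built without reference to such features, yet they behave as though they had found them: the same offset leads from "man" to "woman" and from "king" to "queen" (Mikolov et al., 2013).

Gittens, Achlioptas and Mahoney (2017) approached this phenomenon through composition. They took the meaning of a set of words $C$ to be the distribution $p(\cdot|C)$, and its composite to be the vector whose softmax distribution is closest to $p(\cdot|C)$ in KL-divergence. They characterized the minimizer, and showed that it is a vector sum when word frequencies are uniform and a conditional independence assumption holds. Under those assumptions the *value* of the minimum is zero. In general it is not, and it measures how much meaning is lost when several words are replaced by one vector. That value is our subject.

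Other accounts weaken or replace these assumptions. Arora et al. (2016), Allen and Hospedales (2019) and Ethayarajh et al. (2019) derive vector analogies from relations among co-occurrence probabilities. Jiang et al. (2024) and Korchinski et al. (2025) start from latent binary attributes, Storan et al. (2026) from a group symmetry, and Quigley (2026) from features that must be linearly readable. In all of this work the relations, attributes or symmetries are part of the hypothesis. It is left open why a vocabulary should contain any analogy at all.

Our hypothesis concerns only prediction. Documents differ, so a reader of $m$ words remains uncertain about which distribution produced them, and the correct prediction is a posterior average. An average of softmax distributions is usually not a softmax distribution in the same dimension (Yang et al., 2018). We ask which word vectors escape this loss. For full-dimensional mixtures of n-gram models we answer completely. The loss is either at least of order $m^{-2}$, or the vocabulary has a nested feature structure of the kind that linguists proposed, with each feature contributing a fixed vector. We need no assumption of uniform frequencies, conditionally independent context words or irrelevant word order.

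The closest earlier results are in statistics. Komaki (1996) showed that, for independent samples and smooth priors, a Bayesian predictive distribution leaves the model in the direction of the model's mean curvature. Our Theorem 2 is a version of his expansion for Markov text and nonsmooth priors. Dawid and Lauritzen (1993) constructed priors on decomposable graphical models whose predictions stay in the model, and the easy direction of our theorem uses the same parameter-independence idea. Our main contribution is the converse, Theorem 3, which identifies every model of zero mean curvature.

These are statements about population distributions and long contexts. They do not describe training dynamics, and they do not assert that natural language is exactly lossless.

## 2 Compositionality of Softmax Models

We first define the loss of composition and the texts that we consider. We then state the classification and derive analogies from it.

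A *head* on a finite vocabulary $V$ consists of vectors $v_w\in\mathbb R^d$ and biases $b_w\in\mathbb R$. We assume that $d\ge1$ and that the vectors affinely span $\mathbb R^d$. Each $u\in\mathbb R^d$ defines the distribution
$$q_u(w)=\exp\big(b_w+u^Tv_w-\Lambda(u)\big),$$
where $\Lambda$ normalizes. Skip-Gram is the case $b=0$. Let $\mathcal L$ be the space of functions on $V$ that are affine in $v_w$. A positive distribution $p$ equals some $q_u$ exactly when $\log p-b\in\mathcal L$.

Let $p(\cdot|C)$ be the true distribution of the word following a context $C$, and let $C_m$ be the first $m$ words of a random document. Define
$$\delta(C)=\inf_{u}\mathrm D_{\mathrm{KL}}\big(p(\cdot|C)\,\|\,q_u\big),\qquad \varepsilon_m=\mathbb E\,\delta(C_m).\tag{1}$$
Every composition operator, from vector addition to a transformer, has excess log-loss at least $\varepsilon_m$ at this position when it feeds this head.

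We make two assumptions about the source of the text.

**B1.** For some order $k\ge0$, each document draws a table $\theta=(\theta_s)_{s\in V^k}$ of strictly positive distributions on $V$ from a prior. Starting from a fixed state, each word is drawn from $\theta_s$, where the state $s$ consists of the preceding $k$ words.

**B2.** The joint law of the mean vectors $\big(\sum_w\theta_s(w)v_w\big)_{s\in V^k}$ is not singular with respect to Lebesgue measure.

For $k=0$, B1 is a bag-of-words model with an arbitrary prior on positive distributions, and B2 says that the average word vector of a long document varies in all $d$ dimensions. For $k\geq 1$, B2 asks for such variation jointly over the states. Some assumption of this kind is necessary, because a single fixed table of softmax rows gives $\varepsilon_m=0$ for every head.

We call a source *regular* if $\theta_s=q_{u_s}$ and the family $(u_s)$ has a compactly supported joint density. Regular sources satisfy B1 and B2, since $u\mapsto\nabla\Lambda(u)=\sum_wq_u(w)v_w$ is a diffeomorphism onto its image.

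**Definition.** A *feature hierarchy* is a set $A_d\subset\mathbb R^d$ built from a single point $A_0=\{a_0\}$ by the steps
$$A_j=A_{j-1}\cup(B_j+z_j),\qquad j=1,\dots,d.\tag{2}$$
Here $z_1,\dots,z_d$ are linearly independent, and $B_j$ is a nonempty subset of $A_{j-1}$ whose indicator on $A_{j-1}$ is the restriction of an affine function. A head is *hierarchical* if its set of word vectors is a feature hierarchy and the pooled bias
$$\beta(v)=\log\sum_{w:\,v_w=v}e^{b_w}$$
is affine on that set.

For example, start from "stone" and add the feature *human* to obtain "man". Add *female* to the human words, then *royal* to the human words, and then *plural* to all words. This gives ten words in four dimensions. A further feature that applied to "queen" alone would not be allowed, because its indicator is not affine. The convex hulls of feature hierarchies are the 0/1 members of a class of polytopes introduced in toric geometry by Nakajima (1986); see also Dais et al. (2001).

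**Theorem 1.** *For every head, the following are equivalent.*

1. *Some source satisfying B1 and B2 has $\liminf_m m^2\varepsilon_m=0$.*
2. *Every regular source has $m^2\varepsilon_m\to0$.*
3. *For every $k$, some source of order $k$ satisfying B1 and B2 has $\delta(C)=0$ for all $C$.*
4. *The head is hierarchical.*

*If these fail, then for every regular source $m^2\varepsilon_m$ converges to a finite positive limit.*

The limit is governed by a single function. Let $\bar v_u$ and $\Sigma_u$ be the mean and covariance of $v_w$ under $q_u$, and set
$$\ell_u(w)=(v_w-\bar v_u)^T\Sigma_u^{-1}(v_w-\bar v_u),\qquad
\kappa(u)=\min_{g\in\mathcal L}\sum_wq_u(w)\big(\ell_u(w)-g(w)\big)^2 .$$
We call $\kappa$ the *curvature* of the head. It is a least-squares residual with an invertible Gram matrix, so it is real analytic. Hence it either vanishes identically or is positive almost everywhere. Write $\rho_s>0$ for the stationary probability of the state $s$ under the table $\theta$.

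**Theorem 2.** *(a) If $\kappa\not\equiv0$, then every source satisfying B1 and B2 has $\liminf_m m^2\varepsilon_m>0$.*

*(b) For every regular source,*
$$\lim_{m\to\infty}m^2\varepsilon_m=\frac18\,\mathbb E\sum_{s}\frac{\kappa(u_s)}{\rho_s}.$$

Section 3 proves that $\kappa\equiv0$ forces the head to be hierarchical.

**Using composition to obtain analogies.** Condition 1 of Theorem 1 refers only to prediction error. It has the following consequences.

**Corollary 1.** *Suppose that B1 and B2 hold and $\liminf_m m^2\varepsilon_m=0$. Let $n$ be the number of distinct word vectors.*

*(a) Every word vector has the form $a_0+\sum_jt_jz_j$ with $t_j\in\{0,1\}$. In particular, $n\le2^d$.*

*(b) The distinct vectors can be listed so that each one, apart from $d+1$ seeds, equals $v_b-v_a+v_c$ for three distinct earlier vectors. They contain at least $(n-1)(n-1-d)/(2d)$ nondegenerate parallelograms.*

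*(c) Let $k=0$, and let $C,C'$ be bags of equal size. Then $p(\cdot|C,D)=p(\cdot|C',D)$ for every bag $D$ if and only if $\sum_{c\in C}v_c=\sum_{c\in C'}v_c$.*

Without any relations, $n$ vectors would span $n-1$ affine dimensions. Part (b) says that every dimension saved is accounted for by an exact four-word analogy.

These analogies concern target vectors, but they pass to context vectors in the setting closest to Skip-Gram. Suppose that $k=0$, that $p(\cdot)=q_{u_\varnothing}$, and that $p(\cdot|c)=q_{u_c}$ for each word $c$. The function $\log p(w|c)-\log p(w)$ is affine in $v_w$ and symmetric in $(c,w)$, so it is affine in $v_c$. Taking differences in $w$ shows that $u_c$ is an affine function of $v_c$.

### 2.1 Proofs

*Proof of Theorem 2.* Let $s_m$ be the state after $m$ words, so that $p(\cdot|C_m)=\mathbb E[\theta_{s_m}|C_m]$. Given $\theta$, the states form an irreducible aperiodic chain, and $\Pr(s_m=s|\theta)\to\rho_s$.

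*Step 1: reduction to softmax rows.* The infinite document determines $\theta$ through its transition frequencies. By martingale convergence, $\mathbb E[\theta_s|C_m]\to\theta_s$ almost surely. Pinsker's inequality gives
$$\liminf_m\varepsilon_m\ge\tfrac12\,\mathbb E\sum_s\rho_s\inf_u\|\theta_s-q_u\|_1^2 .$$
The family $\{q_u\}$ is relatively closed among positive distributions. So (a) holds unless, almost surely, $\theta_s=q_{u_s}$ for all $s$. We assume this from now on.

Let $\pi$ be the law of $\mathbf u=(u_s)\in\mathbb R^N$, where $N=d|V|^k$. By B2, it has a nonzero absolutely continuous part, with density $f$. By Lebesgue differentiation, almost every $\mathbf u$ with $f(\mathbf u)>0$ has the following property: as $r\to0$,
$$r^{-N}\pi(\mathbf u+r\,\cdot\,)\to f(\mathbf u)\,\mathrm{Leb}\quad\text{in total variation on bounded sets}.\tag{3}$$
In particular, the ball of radius $r$ about $\mathbf u$ has mass $O(r^N)$, uniformly in $r>0$. Fix such a $\mathbf u$ and condition on it.

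*Step 2: the posterior.* Let $N_{sw}$ count the transitions from state $s$ by word $w$, and let $N_s=\sum_wN_{sw}$. Then $N_s/m\to\rho_s$ almost surely, and $N_{sw}-N_s\theta_s(w)$ is a martingale with bounded increments. To establish a limit in probability, it therefore suffices to consider sequences of texts with
$$N_s/m\to\rho_s,\qquad N_{sw}-N_s\theta_s(w)=O(\sqrt m).$$

Consider another parameter $\mathbf u'=\mathbf u+\mathbf y/\sqrt m$, with table $\theta'$, and let $R$ be its likelihood ratio against $\mathbf u$. For bounded $\mathbf y$, Taylor expansion gives
$$\log R=\sum_s\Big(y_s^Tg_s-\tfrac12\rho_s\,y_s^T\Sigma_{u_s}y_s\Big)+o(1),\tag{4}$$
where $g_s=m^{-1/2}\sum_w(N_{sw}-N_s\theta_s(w))v_w$ is bounded.

For the tails, put $h_s=\|\sqrt{\theta'_s}-\sqrt{\theta_s}\|_2$. The inequality $\log x\le2(\sqrt x-1)$ gives
$$\log R\le\sum_s\big(-N_sh_s^2+O(\sqrt m\,h_s)\big).$$
Up to positive constants, $h_s$ dominates $\|\nabla\Lambda(u'_s)-\nabla\Lambda(u_s)\|$. This in turn dominates $\min(1,\|u_s'-u_s\|)$, because $\Lambda$ has positive definite Hessian. Hence, for some $c>0$,
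$$R=O\big(e^{-c\min(m,\|\mathbf y\|^2)}\big).\tag{5}$$

By (3) and (4), $\int R\,d\pi$ is at least a constant times $m^{-N/2}$. By (5), the posterior mass of $\{\|\mathbf u'-\mathbf u\|>1\}$ is exponentially small. Let $\mathbb E_*$ denote the posterior conditioned on the complement of this set. By (5) and the bound on the mass of balls, every moment of $\mathbf y$ under $\mathbb E_*$ is bounded. By (3) and (4), the covariance of $y_s$ then tends to $(\rho_s\Sigma_{u_s})^{-1}$.

*Step 3: the prediction.* Suppose that the text ends in state $s$, and put $\xi_w=\log\theta_s'(w)-\log\theta_s(w)$. The function $\xi$ lies in $\mathcal L$, is bounded under $\mathbb E_*$, and satisfies
$$\xi_w=y_s^T(v_w-\bar v_{u_s})/\sqrt m+O(\|\mathbf y\|^2/m).$$
Therefore
$$\begin{aligned}\log\frac{p(w|C_m)}{\theta_s(w)}&=\mathbb E_*\xi_w+\tfrac12\mathrm{Var}_*\,\xi_w+O(m^{-3/2})\\&=\mathbb E_*\xi_w+\frac{\ell_{u_s}(w)}{2m\rho_s}+o(1/m).\end{aligned}\tag{6}$$

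Since $\mathbb E_*\xi\in\mathcal L$, as $u$ varies the function $\log p(\cdot|C_m)-\log q_u$ ranges, modulo constants, over the coset
$$\frac{\ell_{u_s}}{2m\rho_s}+o(1/m)+\mathcal L .$$
If $p\to\theta_s$ and $\mathrm D_{\mathrm{KL}}(p\|q)\to0$, then
$$\mathrm D_{\mathrm{KL}}(p\|q)=\big(\tfrac12+o(1)\big)\mathrm{Var}_{\theta_s}(\log p-\log q).$$
Minimizing over $u$, we find that conditionally on $\mathbf u$,
$$m^2\delta(C_m)-\frac{\kappa(u_{s_m})}{8\rho_{s_m}^2}\to0\quad\text{in probability}.\tag{7}$$
Fatou's lemma now gives
$$\liminf_m m^2\varepsilon_m\ge\frac18\int\sum_s\frac{\kappa(u_s)}{\rho_s}\,f(\mathbf u)\,d\mathbf u ,$$
which proves (a).

*Step 4: regular sources.* By (7), part (b) follows once we show that $m^2\delta(C_m)$ is bounded in $L^2$. Let $s=s_m$ and $\hat u=\mathbb E[u_s|C_m]$. Since the prior has compact support, Taylor expansion gives
$$p(w|C_m)=q_{\hat u}(w)+O\big(\mathbb E[\|u_s-\hat u\|^2\,|\,C_m]\big).$$
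KL-divergence is at most $\chi^2$-divergence, and $\hat u$ minimizes posterior squared error. Thus, for any estimators $\tilde u_s$ computed from the text,
$$\mathbb E\,\delta(C_m)^2=O\Big(\sum_s\mathbb E\|u_s-\tilde u_s\|^8\Big).$$

All transition probabilities are bounded below, so $N_s\ge cm$ except with exponentially small probability, for some $c>0$. Azuma's inequality gives $\mathbb E|N_{sw}-N_s\theta_s(w)|^8=O(m^4)$. Choose $\tilde u_s$ in the support of $u_s$ so that $q_{\tilde u_s}$ is nearest to the empirical row $(N_{sw}/N_s)_w$, choosing arbitrarily if $N_s=0$. The map $u\mapsto q_u$ is bi-Lipschitz on compact sets, so $\mathbb E\|u_s-\tilde u_s\|^8=O(m^{-4})$, as required. □

**Lemma 1.** *For a hierarchical head and any $k$, some source of order $k$ satisfies B1 and B2 and has $\delta\equiv0$.*

*Proof.* Write $v_w=a_0+\sum_jt_jz_j$. Let $\lambda_j(t_1,\dots,t_{j-1})$ be the affine function that indicates $B_j$ on $A_{j-1}$. The hierarchy consists of the binary strings with $t_j\le\lambda_j$ for all $j$. For $r\in(0,1)^d$, define
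$$\theta^r(w)=e^{b_w-\beta(v_w)}\prod_{j=1}^d r_j^{t_j}(1-r_j)^{\lambda_j-t_j}.$$
This is a probability distribution. To sample from it, visit the features in order, switch on each available feature with probability $r_j$, and then choose among the words with the resulting vector. Moreover $\log\theta^r-b\in\mathcal L$, so $\theta^r$ equals some $q_u$.

Let $\theta_s=\theta^{r_s}$, with all the $r_{sj}$ independent and uniform. Under $\theta^r$ we have $\mathbb E\,t_j=r_j\,\mathbb E\,\lambda_j$. The map from $r$ to the mean of $t$ thus has a triangular Jacobian with positive diagonal, and B2 holds.

The likelihood of any text factors over the $r_{sj}$, so they remain independent under the posterior. Each factor in the product defining $\theta^r(w)$ is $1$, $r_j$ or $1-r_j$. Hence $p(\cdot|C)=\theta^{\hat r}$, where $\hat r$ is the posterior mean of $r_s$ at the current state. This gives $\delta(C)=0$. □

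*Proof of Theorem 1.* Lemma 1 gives 4 ⇒ 3, and each of 2 and 3 implies 1. If 1 holds, then $\kappa\equiv0$ by Theorem 2(a). Then 2 follows from Theorem 2(b), and 4 follows from Theorem 3 below. If the conditions fail, then $\kappa\not\equiv0$, so $\kappa>0$ almost everywhere and Theorem 2(b) gives the last assertion. □

*Proof of Corollary 1.* Part (a) follows from (2).

For (b), list the vectors in the order of their construction. The seeds are $a_0$ and the first vector $a+z_j$ added at each step $j$. Every other vector added at that step has the form $a'+z_j=a'-a+(a+z_j)$. Each pair in $B_j$ gives a parallelogram, and these parallelograms are all different. Since $\sum_j|B_j|=n-1$, convexity gives
$$\sum_j\binom{|B_j|}2\ge\frac{(n-1)(n-1-d)}{2d}.$$

For (c), Step 1 above shows that $\theta=q_u$ almost surely. The likelihood of $C$ is proportional to $\exp\big(u^T\sum_{c\in C}v_c-|C|\Lambda(u)\big)$, so equal sums give equal posteriors. Conversely, if all predictions agree, then the two continuations have the same law, and so the posteriors agree. Then $u^T\big(\sum_Cv_c-\sum_{C'}v_c\big)$ is almost surely constant. By B2, the sums are equal. □

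**Nearly lossless heads.** Theorem 1 has a stable form. Fix $V$ and $d$, and give each head the regular source of order zero with $u$ uniform on the unit ball. By Theorem 2(b), $K=\lim m^2\varepsilon_m$ is a real-analytic function of $(v,b)$. Its zeros are the hierarchical heads.

The Łojasiewicz inequality (Łojasiewicz, 1959) states that on a compact set, the absolute value of a real-analytic function dominates a power of the distance to its zero set. So within any compact set of heads, each head lies at distance $O(K^\gamma)$ from a hierarchical one, for some $\gamma>0$. The constants depend on $V$, $d$ and the compact set, and we do not obtain explicit values for them.

## 3 A Softmax of Zero Curvature Is a Feature Hierarchy

The function $\kappa$ has a geometric meaning. Up to scale, the map $u\mapsto\sqrt{q_u}$ embeds the model with its Fisher metric into the unit sphere. The trace of its second derivative against $\Sigma_u^{-1}$ is $\sqrt{q_u}\,(\ell_u/4-d/2)$, while the tangent and radial directions span $\sqrt{q_u}\,\mathcal L$. Thus $\kappa\equiv0$ says that the model is a minimal submanifold of the sphere. We now classify these models.

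The proof has three steps. Zero curvature forces the entropy to satisfy linear differential equations, which we solve. Unique factorization of polynomials then produces two sets of words that differ by a fixed offset. Removing one of these sets lowers the dimension.

Pool the words with equal vectors, and let $X=\{(1,v_w)\}\subset E=\mathbb R^{d+1}$, with pooled biases $\beta_x$. For a linear functional $\eta$ on $E$, put
$$\theta_x=e^{\beta_x+\eta(x)},\quad Z=\sum_{x\in X}\theta_x,\quad\mu=\sum_{x\in X}\theta_xx,\quad S=\sum_{x\in X}\theta_xxx^T,\quad H=S^{-1}.$$
Since $\mu=\nabla Z$ and $S=\nabla^2Z$ is positive definite, $\eta\mapsto\mu$ is an analytic diffeomorphism onto an open cone. On that cone, the Legendre transform $\Phi$ of $Z$ satisfies $\nabla\Phi=\eta$ and $\nabla^2\Phi=H$. Adding a multiple of the first coordinate to $\eta$ rescales all the $\theta_x$ together, so $H$ is homogeneous of degree $-1$ in $\mu$.

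Block inversion gives $x^THx=(1+\ell_u(w))/Z$ for $x=(1,v_w)$, where $u$ consists of the last $d$ coordinates of $\eta$. Therefore $\kappa\equiv0$ is equivalent to the following condition:
$$\text{for each }\eta\text{ there is a linear functional }g\text{ with }x^THx=g(x)\text{ for all }x\in X.\tag{8}$$

Call a nonzero linear functional $\nu$ an *indicator* if it takes only the values $0$ and $1$ on $X$. For an indicator, write
$$X_\nu=\{x\in X:\nu(x)=1\},\qquad Z_\nu=\nu(\mu)=\sum_{x\in X_\nu}\theta_x .$$

The next lemma gives a formula of the type known as a Horn uniformization (Kapranov, 1991). Huh (2014) derived such formulas for models with rational maximum likelihood estimators. Here we derive one from the curvature condition.

**Lemma 2.** *If (8) holds, there are a set $\mathcal N$ of indicators spanning the dual of $E$, nonzero reals $a_\nu$, and a functional $\eta_0$ such that, for all $\eta$,*
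$$\eta=\eta_0+\sum_{\nu\in\mathcal N}a_\nu\log\nu(\mu)\;\nu,\qquad H=\sum_{\nu\in\mathcal N}a_\nu\frac{\nu\nu^T}{\nu(\mu)}.\tag{9}$$

*Proof.* Let $\psi=\log\det S$. By (8),
$$\nabla_\eta\psi=\sum_x\theta_x(x^THx)\,x=Sg ,$$
so $g=\nabla_\mu\psi$. Write $\partial_x$ for the derivative in $\mu$ along $x$. Then (8) reads $\partial_x^2\Phi=\partial_x\psi$. Differentiating once more gives
$$\partial_x^2\partial_y\Phi=\partial_x\partial_y\psi=\partial_x\partial_y^2\Phi\qquad(x,y\in X).\tag{10}$$

Choose a basis of $E$ from $X$, with coordinates $\mu_0,\dots,\mu_d$. For each nonempty $I\subseteq\{0,\dots,d\}$, let $\nu_I(\mu)=\sum_{i\in I}\mu_i$. Fix a point $\mu^*$ of the cone at which no $\nu_I$ vanishes.

In a mixed derivative $\partial^\alpha\Phi$, equation (10) lets us move one differentiation from an index with $\alpha_i\ge2$ to any index with $\alpha_j\ge1$. So $\partial^\alpha\Phi(\mu^*)$ depends only on the order $r=|\alpha|$ and the support $J$ of $\alpha$. Call it $c_r(J)$. For $r\ge d+2$ every nonempty $J$ occurs, and Möbius inversion gives unique numbers $\gamma_r(I)$ with
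$$c_r(J)=\sum_{I\supseteq J}\gamma_r(I).$$

Derivatives of $\Phi$ of order $r$ are homogeneous of degree $1-r$. Euler's identity therefore gives $\sum_i\mu_i^*\,c_{r+1}(J\cup\{i\})=(1-r)\,c_r(J)$. Inverting this relation yields
$$\nu_I(\mu^*)\,\gamma_{r+1}(I)=(1-r)\,\gamma_r(I).$$
The derivatives of $\tau\log|\tau|$ at $\tau=\nu_I(\mu^*)$ satisfy the same recursion and are nonzero. Hence there are constants $a_I$ such that
$$\Phi-\sum_Ia_I\,\nu_I\log|\nu_I|$$
has all derivatives of order at least $d+2$ equal to zero at $\mu^*$. By analyticity, this difference is a polynomial near $\mu^*$. Its Hessian is homogeneous of degree $-1$, so the Hessian vanishes and the difference is affine.

Substituting into (10), we obtain
$$\sum_Ia_I\,\frac{\nu_I(x)\,\nu_I(y)\,\big(\nu_I(x)-\nu_I(y)\big)}{\nu_I(\mu)^2}=0\qquad(x,y\in X).$$
The forms $\nu_I$ are pairwise nonproportional, so the functions $\nu_I^{-2}$ are linearly independent and every term vanishes. If $a_I\ne0$, take for $y$ a basis vector with $\nu_I(y)=1$. This shows that $\nu_I(x)\in\{0,1\}$ for all $x\in X$.

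Let $\mathcal N$ consist of these $\nu_I$. Differentiating $\Phi$ gives (9) near $\mu^*$. Since $\nu(\mu)=Z_\nu>0$ for every $\eta$, the identities extend to all $\eta$ by analyticity. Finally, $\mathcal N$ spans because $H$ is invertible. □

**Lemma 3.** *If (8) holds and $d\ge1$, there are distinct indicators $\nu,\nu'$ and a vector $z$ such that $X_{\nu'}=X_\nu+z$ and $\beta_{x+z}-\beta_x$ is constant on $X_\nu$.*

*Proof.* Use $d+1$ independent indicators as coordinates, so that $X\subseteq\{0,1\}^{d+1}$. Each $Z_\nu$ is then a polynomial in the variables $Y_i=e^{\eta_i}$, of degree at most one in each variable. In any factorization of such a polynomial, the factors involve disjoint sets of variables. In particular, their numbers of terms multiply.

Consider the irreducible real factors, with at least two terms, of the polynomials $Z_\lambda$, where $\lambda$ ranges over *all* indicators. Such factors exist, since $Z$ itself is one of the $Z_\lambda$ and $|X|\ge2$. Choose a factor $P$ with the smallest number $\omega\geq2$ of terms, and write $Z_\lambda=PQ$.

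Let $F$ and $G$ be the sets of exponent vectors of $P$ and $Q$. Then $X_\lambda=F+G$, and the weights $\theta_x$ on this set have product form. Fix $y_0\in G$, let $\Delta=F+y_0\subseteq X$, and let $\bar x$ be the $\theta$-weighted mean of $\Delta$. We claim that
$$\zeta^TH\bar x=0\qquad\text{for all }\zeta\in F-F.\tag{11}$$

By the product form, the weighted mean of $X_\lambda$ is $\bar x+y$ for some $y\in\operatorname{span}(G-G)$. Thus $S\lambda=Z_\lambda(\bar x+y)$, and
$$\zeta^TH(\bar x+y)=\lambda(\zeta)/Z_\lambda=0 .$$
Every indicator is constant on $F$ or constant on $G$, since otherwise it would take at least three values on $F+G$. The formula for $H$ in (9) therefore gives $\zeta^THy=0$. This proves (11).

Now follow the local flow $d\mu/d\tau=\bar x$ from any starting point. By (11), each $\eta(\zeta)$ with $\zeta\in F-F$ is constant along the flow. These numbers determine $\bar x$, so $\bar x$ is constant too. The trajectory is therefore the straight line $\mu+\tau\bar x$.

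Fix a nonzero $\zeta\in F-F$, and let $\mathcal N'=\{\nu\in\mathcal N:\nu(\zeta)\ne0\}$. This set is nonempty because $\mathcal N$ spans. Each $\nu\in\mathcal N'$ is nonconstant on $\Delta$, so
$$\nu(\bar x)=\frac{W_\nu}{\sum_{x\in\Delta}\theta_x}>0,\qquad\text{where }W_\nu=\sum_{x\in\Delta\cap X_\nu}\theta_x ,$$
and $W_\nu$ has fewer than $\omega$ terms. Evaluate the first identity in (9) on $\zeta$, and differentiate along the trajectory. For all small $\tau$,
$$\sum_{\nu\in\mathcal N'}\frac{a_\nu\,\nu(\zeta)}{\tau+\nu(\mu)/\nu(\bar x)}=0 .$$

All the numerators are nonzero, so two of the poles must coincide. This holds at every starting point. Hence the product of $Z_\nu W_{\nu'}-Z_{\nu'}W_\nu$ over all pairs of distinct elements of $\mathcal N'$ is the zero polynomial. For one such pair, then,
$$Z_\nu W_{\nu'}=Z_{\nu'}W_\nu\tag{12}$$
holds identically.

Every irreducible factor of $W_\nu$ or $W_{\nu'}$ has fewer than $\omega$ terms. By the choice of $P$, every irreducible factor of $Z_\nu$ or $Z_{\nu'}$ is a monomial or has at least $\omega$ terms. Unique factorization in (12) shows that $Z_\nu$ and $Z_{\nu'}$ have the same nonmonomial irreducible factors. Therefore $Z_{\nu'}=c\,Y^zZ_\nu$ for some $c>0$ and some integer vector $z$. Comparing exponents and coefficients proves the lemma. □

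We can now complete the classification.

**Theorem 3.** *A head has $\kappa\equiv0$ if and only if it is hierarchical.*

*Proof.* A hierarchical head has $\kappa\equiv0$ by Lemma 1 and Theorem 2(a).

For the converse we use induction on $d$, starting from the trivial case of a single point when $d=0$. Assume (8), and take $\nu,\nu',z$ from Lemma 3.

On $X_\nu$, the indicator $\nu'$ has the constant value $1-\nu'(z)$. If this value were $1$, then $X_\nu\subseteq X_{\nu'}$. These sets have the same size, so they would be equal, forcing $\nu=\nu'$. Hence $\nu'$ vanishes on $X_\nu$, and $\nu'(z)=1$. Writing $X^0=\{x\in X:\nu'(x)=0\}$, we have
$$X=X^0\cup(X_\nu+z),\qquad X_\nu\subseteq X^0.\tag{13}$$
Since $X$ spans $E$, the set $X^0$ spans the hyperplane $\ker\nu'$, which does not contain $z$.

We check that $X^0$ satisfies (8) within this hyperplane. Replace $\eta$ by $\eta-T\nu'$. This multiplies the weights outside $X^0$ by $e^{-T}$ and leaves the other weights unchanged. For $x\in X^0$, write
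$$x^THx=\sup_\varphi\Big(2\varphi(x)-\sum_{y\in X}\theta_y\,\varphi(y)^2\Big),$$
where $\varphi$ ranges over linear functionals. As $T\to\infty$, this increases to the corresponding quantity for $X^0$. The restrictions of linear functionals to $X^0$ form a closed space, so (8) passes to the limit.

By induction, $X^0$ is a feature hierarchy in dimension $d-1$, and $\beta$ agrees on $X^0$ with a linear functional on $\ker\nu'$. The functional $\nu$ indicates $X_\nu$ within $X^0$, so (13) is one more step of the construction (2). Finally, extend the linear functional to $E$ by giving $z$ the constant value $\beta_{x+z}-\beta_x$ from Lemma 3. The extension agrees with $\beta$ on all of $X$, so the head is hierarchical. □
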